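# Independent Policy Gradient for Markov Potential Games: A Short Proof via Statewise Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the Nash-regret theorem of Ding, Wei, Zhang, and Jovanović (2022) for independent policy gradient in Markov potential games. The proof rests on one observation: applying $I-\gamma P_\pi$ to the potential, where $P_\pi$ is the transition operator of the joint policy $\pi$, gives at each state a multilinear function of the mixed actions played there. Expanding this function shows that a simultaneous update improves the potential at every state. No perturbation bound for action values or visitation distributions is needed. The resulting inequality implies both bounds of the original theorem, with the original stepsizes and no added assumption. It also combines the better dependence on the number of iterations with the better dependence on distribution mismatch, which Ding et al. left open.

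## 1. Introduction

In a Markov potential game (MPG), one function of the joint policy records what any player gains by deviating alone. Independent learners, however, all move at once. Each of them changes the action values and state frequencies that the others face, and a convergence proof has to control this interference.

Ding et al. (2022) studied the method in which every player takes a projected step along its own averaged action values. Their main result, Theorem 1 of their paper, gives two Nash-regret bounds that remain meaningful for large state spaces. One decays as $T^{-1/4}$ and grows with the square root of a distribution mismatch coefficient. The other decays as $T^{-1/2}$ and grows with the square of a larger coefficient. Their proof splits the change in potential into contributions from single players and from pairs, and bounds the pair terms by a separate argument for each rate. For identical rewards, they obtain a better bound from a much easier argument that treats each state separately. We therefore ask:

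> *Can every Markov potential game be analyzed one state at a time?*

We show that it can. Our contributions are as follows.

- We prove that the potential of any MPG satisfies a Bellman equation with a common reward (Lemma 2). We deduce that independent updates improve the potential at every state, for stepsizes that involve no mismatch coefficient (Lemma 3).
- These two lemmas give one Nash-regret bound for a whole interval of stepsizes (Theorem 1). Both bounds of Ding et al. follow by substitution (Corollary 1).
- At the largest stepsize in the interval, the bound decays as $T^{-1/2}$ and grows only with the square root of the smaller mismatch coefficient. The same proof recovers the bound of Ding et al. for identical rewards (Corollary 2).

The closest earlier work falls into three groups.

**Markov potential games.** We use the definition of Leonardos et al. (2022), as Ding et al. do. Guo et al. (2023, Theorem 6.1) extend the two bounds of Ding et al. to approximate potentials, using the same pair of improvement inequalities. Etesami (2026, 2027) analyzes different algorithms for approximate potentials under bandit feedback.

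**Stage potentials.** Zhang et al. (2021, 2022) require the potential to be the expected discounted sum of a stage function $\phi(s,a)$. Under this hypothesis, Alatur et al. (2024) give a short analysis of the algorithm considered here. They obtain the rate $T^{-1/2}$ with square-root dependence on mismatch, and describe the setting of Ding et al. as more general. Lemma 2 shows that a stage function always exists, a fact we have not seen in the literature. Existence alone does not yield the theorem of Ding et al.: the stepsize of Alatur et al. is inversely proportional to $\max|\phi|$, their bound is proportional to it, and $\max|\phi|$ can grow linearly with the number of players. Lemma 3 avoids this loss.

**Borrowed techniques.** Lemma 1 is the performance difference lemma of Kakade and Langford (2002). The passage from one-step improvement to improvement in value is the policy improvement argument of Howard (1960). Leonardos et al. (2022) note that a player's value differs from the potential by a term that does not depend on that player's policy. Statewise improvement for identical rewards is due to Ding et al., and our last step, from policy movement to Nash regret, follows theirs. Everything we use from these sources is proved below.

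## 2. Preliminaries

A Markov game has a state space $\mathcal S$ of size $S\le\infty$ and $N$ players, each with an action set $\mathcal A_i$ of finite size $A$. It has a transition kernel $\mathbb P(\cdot\,|\,s,a)$, rewards $r_i(s,a)\in[0,1]$, a discount factor $\gamma\in[0,1)$, and an initial distribution $\rho$. We put
$$H:=\frac1{1-\gamma}.$$

A policy $\pi_i$ maps each state to a point $\pi_i(\cdot\,|\,s)$ of the simplex $\Delta(\mathcal A_i)$. A joint policy $\pi=(\pi_i,\pi_{-i})$ plays the joint action $a$ with probability $\pi(a\,|\,s)=\prod_i\pi_i(a_i\,|\,s)$. The value and averaged action value of player $i$ are
$$
V_i^\pi(s):=\mathbb E^\pi\Big[\sum_{k\ge0}\gamma^k r_i(s_k,a_k)\,\Big|\,s_0=s\Big],
$$
$$
\bar Q_i^\pi(s,a_i):=\mathbb E_{a_{-i}\sim\pi_{-i}(\cdot|s)}\Big[r_i(s,a)+\gamma\,\mathbb E_{s'\sim\mathbb P(\cdot|s,a)}V_i^\pi(s')\Big].
$$
Both lie in $[0,H]$. For a function $g$ on $\mathcal S$ and a distribution $\mu$, we write $g(\mu):=\mathbb E_{s\sim\mu}\,g(s)$.

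The game is an MPG if there is a potential $\Phi$ such that
$$
V_i^{\sigma_i,\pi_{-i}}(s)-V_i^{\pi}(s)=\Phi^{\sigma_i,\pi_{-i}}(s)-\Phi^{\pi}(s)
\qquad\text{for all } i,\ \pi,\ \sigma_i,\ s. \tag{1}
$$
Let $C_\Phi>0$ be any constant with $|\Phi^\sigma(\mu)-\Phi^\pi(\mu)|\le C_\Phi$ for all $\sigma,\pi,\mu$. Applying (1) to one player at a time gives
$$
\|\Phi^\sigma-\Phi^\pi\|_\infty\le kH
\qquad\text{if $\sigma$ and $\pi$ differ for at most $k$ players.} \tag{2}
$$

For a joint policy $\sigma$ and a bounded function $g$ on $\mathcal S$, define
$$
(P_\sigma g)(s):=\sum_a\sigma(a\,|\,s)\,\mathbb E_{s'\sim\mathbb P(\cdot|s,a)}\,g(s'),
\qquad L_\sigma g:=g-\gamma P_\sigma g .
$$
The Bellman equation reads $(L_\sigma V_i^\sigma)(s)=\sum_a\sigma(a\,|\,s)\,r_i(s,a)$. Telescoping gives
$$
g=\sum_{k\ge0}\gamma^kP_\sigma^k\,(L_\sigma g). \tag{3}
$$
In particular, if $L_\sigma g\ge0$ at all states, then $g\ge L_\sigma g$ at all states. The discounted visitation distribution is $d_\rho^\sigma:=(1-\gamma)\sum_{k\ge0}\gamma^k\rho P_\sigma^k$.

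**Lemma 1** (Performance difference). *Let $\sigma=(\sigma_i,\pi_{-i})$ and $f(s):=\langle\sigma_i(\cdot\,|\,s)-\pi_i(\cdot\,|\,s),\,\bar Q_i^\pi(s,\cdot)\rangle$. Then*
$$
L_\sigma(V_i^\sigma-V_i^\pi)=f
\qquad\text{and}\qquad
V_i^\sigma(\rho)-V_i^\pi(\rho)=H\,\mathbb E_{s\sim d_\rho^\sigma}f(s).
$$

*Proof.* By the Bellman equation for $\sigma$, the left side of the first identity at $s$ is $\langle\sigma_i(\cdot\,|\,s),\bar Q_i^\pi(s,\cdot)\rangle-V_i^\pi(s)$. By the Bellman equation for $\pi$, this is $f(s)$. For the second identity, average (3) over $\rho$. ∎

**Definition 1** (Distribution mismatch coefficients). Let $\|d/\nu\|_\infty$ denote the least $K$ with $d\le K\nu$, or $\infty$ if there is none. Set
$$
\kappa_\rho:=\sup_\pi\|d_\rho^\pi/\rho\|_\infty,
\qquad
\tilde\kappa_\rho:=\inf_{\nu\in\Delta(\mathcal S)}\sup_\pi\|d_\rho^\pi/\nu\|_\infty .
$$

Clearly $\tilde\kappa_\rho\ge1$. Choosing $\nu=\rho$, or $\nu$ uniform when $S<\infty$, gives $\tilde\kappa_\rho\le\min(\kappa_\rho,S)$. A bound that contains an infinite coefficient is vacuous.

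**Other notation.** The norm $\|\cdot\|$ is Euclidean. We identify an action $a_i$ with the policy that plays $a_i$ at every state. For a set $I$ of players, $(a_I,\pi_{-I})$ is thus the joint policy in which each $i\in I$ always plays $a_i$ and the other players follow $\pi$.

## 3. Independent Learning Setting

In each round, every player receives its own exact averaged action values and performs the update of Ding et al. (2022). They start from uniform policies, but the starting point plays no role here.

> **Algorithm 1** (Independent policy gradient ascent).
> Choose a stepsize $\eta>0$ and a joint policy $\pi^{(1)}$. For $t=1,2,\ldots$, all players $i$ simultaneously set, at every state $s$,
> $$\pi_i^{(t+1)}(\cdot\,|\,s):=\operatorname*{argmax}_{p\in\Delta(\mathcal A_i)}\Big\{\big\langle p,\bar Q_i^{\pi^{(t)}}(s,\cdot)\big\rangle-\frac1{2\eta}\big\|p-\pi_i^{(t)}(\cdot\,|\,s)\big\|^2\Big\}.$$

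Performance is measured by the largest gain from a unilateral deviation, averaged over rounds:
$$
G_t:=\max_i\,\sup_{\sigma_i}\Big(V_i^{\sigma_i,\pi_{-i}^{(t)}}(\rho)-V_i^{\pi^{(t)}}(\rho)\Big),
\qquad
\text{Nash-Regret}(T):=\frac1T\sum_{t=1}^TG_t .
$$
Note that $0\le G_t\le H$. If the Nash regret is at most $\epsilon$, then one of the first $T$ iterates is an $\epsilon$-Nash equilibrium for the initial distribution $\rho$.

## 4. Guarantees for Independent Policy Gradient

### 4.1 One bound for Markov potential games

Our main estimate is proved in Appendix A.1.

**Theorem 1** (Nash-Regret bound for all small stepsizes). *In any MPG, Algorithm 1 with $0<\eta\le\frac{1-\gamma}{8NA}$ satisfies, for every $\rho$ and $T$,*
$$
\text{Nash-Regret}(T)\le\frac1{1-\gamma}\sqrt{\frac{8\,\tilde\kappa_\rho\,C_\Phi}{\eta\,T}} . \tag{4}
$$

The theorem of Ding et al. follows, with explicit constants; see Appendix A.2.

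**Corollary 1** (Theorem 1 of Ding et al., 2022). *In any MPG, Algorithm 1 satisfies, for every $\rho$ and $T$,*
$$
\text{Nash-Regret}(T)\le
\begin{cases}
\dfrac{\sqrt{8\,\tilde\kappa_\rho AN}\;C_\Phi^{1/4}}{(1-\gamma)^{9/4}\,T^{1/4}}
&\text{if }\ \eta=\eta_1:=\dfrac{(1-\gamma)^{5/2}\sqrt{C_\Phi}}{NA\sqrt T},\\[3ex]
\dfrac{8\min(\kappa_\rho,S)^2\sqrt{ANC_\Phi}}{(1-\gamma)^3\sqrt T}
&\text{if }\ \eta=\eta_2:=\dfrac{(1-\gamma)^4}{8\min(\kappa_\rho,S)^3NA}.
\end{cases}
$$

With $\eta=(1-\gamma)/(8NA)$, Theorem 1 gives Nash regret at most $\epsilon$ as soon as
$$
T\ge\frac{64\,\tilde\kappa_\rho\,AN\,C_\Phi}{(1-\gamma)^3\,\epsilon^2}.
$$
Compared with the iteration complexity for $\eta_2$, this replaces $\min(\kappa_\rho,S)^4$ by $\tilde\kappa_\rho$ and $(1-\gamma)^{-6}$ by $(1-\gamma)^{-3}$. It answers the question in Remark 2 of Ding et al., whether the advantages of their two bounds can be had together.

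**Remark 1** (Infinite state spaces). The proofs apply to any measurable state space with measurable rewards, transitions, and policies. The iterates are measurable because the update is a continuous function of $\pi_i^{(t)}(\cdot\,|\,s)$ and $\bar Q_i^{\pi^{(t)}}(s,\cdot)$. No regularity of $\Phi$ is required, since we use only differences $\Phi^\sigma-\Phi^\pi$, which by (1) are finite sums of differences of value functions.

**Remark 2** (What the proof removes). The original argument works with the number $\Phi^{\sigma}(\mu)-\Phi^\pi(\mu)$, where $\pi$ and $\sigma$ are consecutive iterates. This number depends on $\sigma$ through its visitation distribution. Controlling it takes:

- a decomposition into pairs of players, proved by induction;
- perturbation bounds for action values and for visitation distributions, for the first rate;
- a second-order performance difference lemma, proved with nonstationary policies, and a further change-of-measure lemma, for the second rate.

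We work with the function $L_\sigma(\Phi^\sigma-\Phi^\pi)$. At each state it is multilinear in the mixed actions at that state, so multiplying out one product replaces all of these steps. Distribution mismatch enters only once, in the final passage to the regret.

**Remark 3** (Stage potentials). Fix a reference policy $\pi$ and put $\phi(s,a):=[L_a(\Phi^a-\Phi^\pi)](s)$. Lemma 2 and (3) give
$$
\Phi^\sigma(s)-\Phi^\pi(s)=\mathbb E^\sigma\Big[\sum_{k\ge0}\gamma^k\phi(s_k,a_k)\,\Big|\,s_0=s\Big]
\qquad\text{for all }\sigma,\ s .
$$
Every MPG therefore has a potential that is the value function of a common reward. This reward may be large: with one state and $r_i=a_i\in\{0,1\}$, it equals $\sum_ia_i$ up to a constant. For this reason, Lemma 3 bounds an interaction among $k$ players by (2), at a cost proportional to $k$ rather than $N$.

### 4.2 Markov cooperative games

When all rewards coincide, one estimate in the proof improves by a factor of four; see Appendix A.3.

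**Corollary 2** (Theorem 2 of Ding et al., 2022). *If $r_1=\cdots=r_N$, then Algorithm 1 with $\eta=\frac{1-\gamma}{2NA}$ satisfies*
$$
\text{Nash-Regret}(T)\le\frac{4\sqrt{\tilde\kappa_\rho AN}}{(1-\gamma)^2\sqrt T}.
$$

## 5. Concluding Remarks

The potential of an MPG inherits a Bellman equation from the players' value functions. As a result, independent policy gradient can be analyzed state by state, and one inequality covers all the exact-gradient bounds that Ding et al. (2022) prove for Algorithm 1. We have not revisited their results on function approximation or optimistic updates. Lemma 2 uses the exact identity (1) at every initial state. How much of it survives for approximate potentials is a natural next question.

## Appendix A. Proofs for Section 4

### A.1 Proof of Theorem 1

The first lemma concerns the game alone.

**Lemma 2** (Multilinearity). *Fix a joint policy $\pi$ and a state $s$ of an MPG, and let*
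$$
F(\sigma):=\big[L_\sigma(\Phi^\sigma-\Phi^\pi)\big](s).
$$
*Then $F(\sigma)=\sum_aF(a)\prod_{i}\sigma_i(a_i\,|\,s)$ for every joint policy $\sigma$.*

*Proof.* Fix $i$ and $\sigma_{-i}$. By (1), the function $u:=\Phi^\sigma-\Phi^\pi-V_i^\sigma$ does not depend on $\sigma_i$. The Bellman equation gives
$$
F(\sigma)=\big[L_\sigma(V_i^\sigma+u)\big](s)
=\sum_a\sigma(a\,|\,s)\Big(r_i(s,a)+u(s)-\gamma\,\mathbb E_{s'\sim\mathbb P(\cdot|s,a)}u(s')\Big).
$$
The expression in large parentheses does not depend on $\sigma_i$. Hence $F(\sigma)=\sum_{a_i}\sigma_i(a_i\,|\,s)\,F(a_i,\sigma_{-i})$. Apply this identity for $i=1,\ldots,N$ in turn. ∎

Now consider one round of Algorithm 1 and one state $s$. Write
$$
\pi=\pi^{(t)},\qquad \pi'=\pi^{(t+1)},\qquad
\delta_i=\pi_i'(\cdot\,|\,s)-\pi_i(\cdot\,|\,s),\qquad q_i=\bar Q_i^\pi(s,\cdot),
$$
and note that $\|q_i\|\le H\sqrt A$. The first-order optimality condition for the update is
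$$
\eta\,\langle p-\pi_i'(\cdot\,|\,s),\,q_i\rangle\le\langle p-\pi_i'(\cdot\,|\,s),\,\delta_i\rangle
\qquad\text{for all }p\in\Delta(\mathcal A_i). \tag{5}
$$
Taking $p=\pi_i(\cdot\,|\,s)$, and then using Cauchy–Schwarz, we get
$$
\langle\delta_i,q_i\rangle\ge\|\delta_i\|^2/\eta
\qquad\text{and}\qquad
\|\delta_i\|\le\eta H\sqrt A . \tag{6}
$$

**Lemma 3** (Policy improvement at every state). *If $\eta\le1/(8HNA)$, then at every state $s$,*
$$
\Phi^{\pi'}(s)-\Phi^\pi(s)\ge\frac1{2\eta}\sum_{i=1}^N\|\delta_i\|^2 .
$$

*Proof.* In Lemma 2, substitute $\pi_i'(\cdot\,|\,s)=\pi_i(\cdot\,|\,s)+\delta_i$ and multiply out. Index each term by the set $I$ of players that contribute a factor $\delta_i$. Summing out the other players' actions, again by Lemma 2, gives
$$
F(\pi')=\sum_{I\subseteq\{1,\ldots,N\}}F_I,
\qquad
F_I:=\sum_{a_I}F(a_I,\pi_{-I})\prod_{i\in I}\delta_i(a_i).
$$

**Terms with $|I|\le1$.** We have $F_\emptyset=F(\pi)=0$. By (1), Lemma 1, and (6),
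$$
F_{\{i\}}=F(\pi_i',\pi_{-i})-F(\pi)=\langle\delta_i,q_i\rangle\ge\|\delta_i\|^2/\eta .
$$

**Terms with $|I|\ge2$.** Since $\|L_\sigma g\|_\infty\le2\|g\|_\infty$, the bound (2) gives
$$
|F(a_I,\pi_{-I})|\le2H|I| . \tag{7}
$$
Put $D:=\sum_i\|\delta_i\|_1$. By (6), $D\le\eta HNA\le1$, so $e^D-1\le2D$. Expanding $D^k$ shows that $\sum_{|I|=k}\prod_{i\in I}\|\delta_i\|_1\le D^k/k!$. Therefore
$$
\sum_{|I|\ge2}|F_I|\le2H\sum_{k\ge2}\frac{k\,D^k}{k!}=2HD\,(e^D-1)\le4HD^2\le4HNA\sum_i\|\delta_i\|^2, \tag{8}
$$
where the last step is Cauchy–Schwarz.

Since $4HNA\le1/(2\eta)$, adding the two groups of terms yields
$$
\big[L_{\pi'}(\Phi^{\pi'}-\Phi^\pi)\big](s)=F(\pi')\ge\frac1{2\eta}\sum_i\|\delta_i\|^2\ge0 .
$$
This holds at every state, so (3) gives $\Phi^{\pi'}-\Phi^\pi\ge L_{\pi'}(\Phi^{\pi'}-\Phi^\pi)$, and the claim follows. ∎

*Proof of Theorem 1.* The simplex has diameter at most $\sqrt2$, and $\eta\|q_i\|\le1/2$. By (5), every $p\in\Delta(\mathcal A_i)$ therefore satisfies
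$$
\eta\,\langle p-\pi_i(\cdot\,|\,s),q_i\rangle
\le\langle p-\pi_i'(\cdot\,|\,s),\delta_i\rangle+\eta\,\langle\delta_i,q_i\rangle
\le2\|\delta_i\| .
$$
By Lemma 3, $2\|\delta_i\|\le\sqrt{8\eta\,w_t(s)}$, where $w_t:=\Phi^{\pi^{(t+1)}}-\Phi^{\pi^{(t)}}\ge0$.

Take any $K>\tilde\kappa_\rho$ and a distribution $\nu$ with $d_\rho^\sigma\le K\nu$ for all $\sigma$. For any unilateral deviation $\sigma=(\sigma_i,\pi_{-i})$, Lemma 1 and Jensen's inequality give
$$
V_i^\sigma(\rho)-V_i^\pi(\rho)
\le H\,\mathbb E_{s\sim d_\rho^\sigma}\sqrt{8\,w_t(s)/\eta}
\le H\sqrt{8K\,w_t(\nu)/\eta}.
$$
The right side does not depend on $i$ or $\sigma_i$, so it bounds $G_t$. The sum $\sum_{t=1}^Tw_t(\nu)$ telescopes and is at most $C_\Phi$. By Jensen's inequality again,
$$
\frac1T\sum_{t=1}^TG_t\le H\sqrt{\frac{8K\,C_\Phi}{\eta\,T}} .
$$
Letting $K\downarrow\tilde\kappa_\rho$ proves (4). ∎

### A.2 Proof of Corollary 1

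Let $B(\eta)$ be the right side of (4), and let $m:=\min(\kappa_\rho,S)$, so that $1\le\tilde\kappa_\rho\le m$.

For the first stepsize,
$$
B(\eta_1)^2=8\,\tilde\kappa_\rho H^{9/2}NA\sqrt{C_\Phi/T}=8\,\tilde\kappa_\rho H^7N^2A^2\,\eta_1 .
$$
The middle expression is the square of the first claimed bound. If $\eta_1\le1/(8HNA)$, Theorem 1 applies. Otherwise the last expression exceeds $H^2$, and the bound holds because $G_t\le H$.

The second stepsize always satisfies $\eta_2\le1/(8HNA)$. So Theorem 1 applies, and
$$
B(\eta_2)=8H^3\sqrt{\tilde\kappa_\rho\,m^3NAC_\Phi/T}\le8H^3m^2\sqrt{NAC_\Phi/T}. \qquad ∎
$$

### A.3 Proof of Corollary 2

Take $\Phi$ to be the common value function $V$, with common reward $r$ and $C_\Phi=H$. By the Bellman equation,
$$
F(\sigma)=\Big(\sum_a\sigma(a\,|\,s)\,r(s,a)+\gamma(P_\sigma V^\pi)(s)\Big)-V^\pi(s),
$$
which is a difference of two numbers in $[0,H]$. For $|I|\ge2$, the right side of (7) can thus be replaced by $H|I|/2$, and that of (8) by $HNA\sum_i\|\delta_i\|^2$.

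The proof in Appendix A.1 then needs only $HNA\le1/(2\eta)$, $\eta HNA\le1$, and $\eta H\sqrt A\le1/2$. All three hold for $\eta=1/(2HNA)$. With this stepsize, (4) equals $4H^2\sqrt{\tilde\kappa_\rho AN/T}$. ∎
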